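# Partially linear additive regression: The cost of an unknown error density for honest inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a correctly specified partially linear additive model, not knowing the error density costs nothing asymptotically. We show that this can fail for *honest* confidence limits. These must remain valid for the least squares projection coefficient when the regression function is any Hölder-$s$ function of $D$ covariates. We find the best asymptotic variance of such limits when the additive model is in fact true. We assume independent errors with a smooth density, a design density bounded above and below, and bounded linear covariates with a smooth additive projection.

If the error density is known and symmetric, the Fisher information bound is attained for every $s>0$. If it is unknown and $D/(4s)$ is not an integer, the inverse Fisher information is replaced by the Bhattacharyya bound of order $\lceil D/(4s)\rceil$. For logistic and $t(3)$ errors, adaptation is thus possible when $s>D/8$ and impossible when $s<D/8$. In the latter case, $n^\mu$ direct observations of the error restore it if $\mu>(D-4s)/(D-2s)$, and fail to do so if $\mu$ is below this value. For a known skewed density we also obtain the optimal variance when $s\ne D/4$.

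## 1. Introduction

An estimator that adapts to the error density improves on least squares when the regression model is right. Least squares, on the other hand, still estimates something interpretable when the model is wrong. This paper determines how much of the first advantage can be kept together with the second. The answer depends on whether the error density is known, although the usual information calculation says that this knowledge is worthless.

Let $(W^i,Y^i)$, $1\le i\le n$, be independent copies of $(W,Y)$, where
$$Y=f(W)+\epsilon. \tag{1}$$
Here $W\in[0,1]^D$ has density $q$, and $\epsilon$ is independent of $W$, with mean zero and density $g$. Let $Z$ consist of $d$ of the coordinates of $W$. Let $X\in\mathbb R^p$ be a known bounded function of $W$, for example the other coordinates or some interaction terms. The partially linear additive model is
$$f(W)=X^\top\beta+m_1(Z_1)+\cdots+m_d(Z_d). \tag{2}$$
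Whether or not (2) holds, we define $\beta(f)$ as the coefficient of $X$ in the $L_2(q)$-projection of $f$ onto functions of this form.

Yu, Mammen and Park [20] studied two estimators under (2). Write $\eta(Z)$ for the additive projection of $X$, $\Sigma$ for the covariance matrix of $X-\eta(Z)$, and $I_g=\int g'^2/g$. Their Gaussian profile estimator has asymptotic variance $\operatorname{var}(\epsilon)\Sigma^{-1}$. Their adaptive estimator reaches the bound $I_g^{-1}\Sigma^{-1}$ for an unknown symmetric $g$. At the end of their Section 3.3 they caution that, under misspecification, the first estimator still targets the projection while the second may lose its meaning.

We ask whether a better construction could remove this defect. We require valid inference on $\beta(f)$ over Hölder balls in (1), and we measure accuracy *only at a fixed distribution satisfying (2)*. For a known symmetric $g$ the defect can be removed at no cost. For an unknown $g$ it cannot in general, and we compute the exact cost apart from boundary values of the exponents. We also allow a calibration sample of errors, which shows how much information about $g$ is needed.

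Adaptation under correct specification goes back to work such as Bickel [5] and Schick [16]. Ritov and Bickel [13] and Robins and Ritov [14] showed that information bounds can be unattainable in large models. Limits on the adaptivity of honest confidence sets are studied in [1, 7, 15], and Baraud [3] showed that knowledge of the noise variance matters for confidence balls.

Bhattacharyya's scores [4] are used to build higher-order orthogonal estimating equations by Waterman and Lindsay [19] and by Bonhomme, Jochmans and Weidner [6], in specified likelihood models. These are the closest precedents for our estimator. See [10] for higher-order orthogonality in general and [8] for its variance cost at second order. Our lower bound builds on the idea of disguising a rough mean function as noise by matching moments, which gives minimax rates for variance estimation in [18, 17, 2]. We use it instead to obtain an exact constant at one fixed distribution. To our knowledge, these constants and the resulting gap between known and unknown $g$ are new.

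## 2. Semi-parametric efficiency of honest limits

Let $\mathcal H\subset L_2(q)$ be the space of additive functions of $Z$, constants included. Let $\mathcal F$ be the space of functions (2), $\Pi$ the projection onto $\mathcal F$, and $f^\perp=f-\Pi f$. Fix $\mathbf a\ne0$ and put
$$u(W)=\mathbf a^\top\Sigma^{-1}\{X-\eta(Z)\},\qquad \theta(f)=\mathbf a^\top\beta(f)=E[u(W)f(W)].$$
Then $Eu=0$ and $Eu^2=\mathbf a^\top\Sigma^{-1}\mathbf a$. We write $\|\cdot\|_{C^s}$ for the Hölder norm of order $s>0$, based on $\lceil s\rceil-1$ derivatives, and $\|\cdot\|_j$ for the $L_j(q)$ norm.

Accuracy is evaluated under the law $P_0$ given by a fixed pair $(f_0,g_0)$. Put $\theta_0=\theta(f_0)$.

**Assumptions A.**

- **A1.** The density $q$ is bounded away from zero and infinity on $[0,1]^D$.
- **A2.** The matrix $\Sigma$ is non-singular, and the additive components of $\eta$ have two continuous derivatives.
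- **A3.** The function $f_0$ lies in $\mathcal F$, has Lipschitz additive components, and satisfies $\|f_0\|_{C^s}<\infty$.
- **A4.** The density $g_0$ is positive and infinitely differentiable, with mean zero and a finite absolute moment of order $5/2$. Each score $\ell_j=(-1)^jg_0^{(j)}/g_0$ has finite moments of all orders under $g_0$.

Let $\mathcal P_M$ be the set of pairs $(f,g)$ with
$$\|f\|_{C^s}\le M,\qquad E_g\epsilon=0,\qquad E_g|\epsilon|^{5/2}\le M,\qquad I_g\le M.$$
The design density is fixed throughout. Our lower bounds allow it to be known, and our procedures do not use it.

We compare the following experiments. In $\mathcal E_\mu$, $0\le\mu<1$, the density $g$ is unknown, and we also observe an independent calibration sample of $\lceil n^\mu\rceil-1$ draws from $g$. Thus $\mathcal E_0$ is the ordinary regression experiment. In $\mathcal E_*$ it is known that $g=g_0$, and $\mathcal P_M$ is restricted accordingly.

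An upper confidence limit $U_n$ is *honest* at level $1-\alpha$ if
$$\liminf_{n\to\infty}\ \inf_{\mathcal P_M}P_{f,g}\{\theta(f)\le U_n\}\ge1-\alpha\quad\text{for every }M.$$
Lower limits are covered by changing the sign of $\mathbf a$. Let $z_\alpha=\Phi^{-1}(1-\alpha)$. We call $V$ a *lower bound* if, for every $\alpha\in(0,1)$, every honest limit satisfies
$$\limsup_{n\to\infty}P_0(U_n<\theta_0+t/\sqrt n)\le\Phi(t/\sqrt V-z_\alpha)\quad\text{for all }t>0. \tag{3}$$
We say that $V$ is *attained* if, for every $\alpha$, some honest limit has $\sqrt n(U_n-\theta_0)\Rightarrow N(z_\alpha\sqrt V,V)$ under $P_0$. This gives equality in (3). A lower bound that is attained is the *honest variance*.

Integration by parts gives
$$E_0[\chi(\epsilon)\ell_j(\epsilon)]=E_0\chi^{(j)}(\epsilon) \tag{4}$$
for smooth $\chi$ with bounded derivatives. In particular, $E_0\ell_j=0$ and $E_0\epsilon\ell_j=1\{j=1\}$. The scores are linearly independent, as one sees by taking Fourier transforms.

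Let $\psi_k$ be the $L_2(g_0)$-projection of the identity function onto the span of $\ell_1,\dots,\ell_k$. Its coefficients form the first column of the inverse of $(E_0\ell_i\ell_j)_{i,j\le k}$. Hence
$$B_k=E_0\psi_k^2$$
is the $k$th Bhattacharyya bound for location, and it is also the coefficient of $\ell_1$ in $\psi_k$. We have
$$I_{g_0}^{-1}=B_1\le B_2\le\cdots\le\operatorname{var}_0(\epsilon).$$
The two ends of this chain correspond to the two estimators of [20].

We first explain heuristically why the intermediate terms appear. Add to $f_0$ a small random function $r$ that oscillates too fast for the sample to reveal its spatial dependence. It then acts like extra noise whose law may vary with $w$. If $g$ is unknown, a common part of this noise can be removed from $g_0$ by approximate deconvolution. Changing the $j$th cumulant of $r(w)$ by $j!\,b_j(w)/\sqrt n$ then produces the score $b_j(W)\ell_j(\epsilon)$. If $g$ is known, nothing can be removed, and the variance can only increase. Lemma 1 in the Appendix makes both statements rigorous.

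For $0\le\mu\le1$ define
$$\kappa(\mu)=\min\Big\{1+\frac D{4s},\ \ 2+\frac{D}{2s}\cdot\frac{1-\mu}{2-\mu}\Big\}.$$
Equivalently,
$$\kappa(\mu)=2+\frac D{2s}\Big(1-\frac1\tau\Big),\qquad \tau=\min\Big\{2-\mu,\ \frac{2D}{D+4s}\Big\}. \tag{5}$$

**Theorem 1.** *Assume A1–A4, and consider $\mathcal E_\mu$ with $0\le\mu<1$. For a positive integer $k$, the value $B_kEu^2$ is a lower bound if $k<\kappa(\mu)$, and it is attained if $k+1>\kappa(\mu)$. Hence, if $\kappa(\mu)$ is not an integer, the honest variance is*
$$B_{\lfloor\kappa(\mu)\rfloor}\ \mathbf a^\top\Sigma^{-1}\mathbf a .$$

For known $g$, put $\gamma=E_0\ell_1\ell_2$ and
$$V^*=B_1Eu^2+(B_2-B_1)\,E[u^21\{\gamma u<0\}].$$
Note that $B_2=B_1$ if and only if $\gamma=0$, which holds for symmetric $g_0$.

**Theorem 2.** *Assume A1–A4, and consider $\mathcal E_*$. The honest variance is $V^*$ if $s<D/4$, and $B_1Eu^2$ if $s>D/4$. If $\gamma=0$, it is $B_1Eu^2$ for every $s>0$.*

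If $\gamma\neq0$, then $B_1Eu^2<V^*<B_2Eu^2$, because $u$ takes both signs. In that case $V^*$ also differs for upper and lower limits, unless the positive and negative parts of $u$ have equal second moments. Comparing the two theorems gives the following.

**Corollary 1.** *Assume A1–A4.*

*(i) Let $g_0$ be symmetric with $B_3>B_1$. The bound $I_{g_0}^{-1}\mathbf a^\top\Sigma^{-1}\mathbf a$ is attained in $\mathcal E_*$ for all $s>0$. In $\mathcal E_0$ it is attained if $s>D/8$, and is not attained if $s<D/8$. For $s<D/8$, it is attained in $\mathcal E_\mu$ if $\mu>(D-4s)/(D-2s)$, and is not attained if $\mu<(D-4s)/(D-2s)$.*

*(ii) Let $\gamma\ne0$. The honest variance of $\mathcal E_*$ is attained in $\mathcal E_0$ if $s>D/4$. If $s<D/4$, it is not attained in any $\mathcal E_\mu$ with $\mu<1$.*

The lower bounds use only alternatives with $\|f-f_0\|_{C^s}\to0$, $\|g/g_0-1\|_\infty\to0$ and $I_g\to I_{g_0}$. These $g$ are symmetric whenever $g_0$ is. So assuming symmetry, as in [20], does not remove the cost.

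The same alternatives limit point estimation. The expansion in the next theorem is the one established in [20] for their adaptive estimator.

**Theorem 3.** *Assume A1–A4, and suppose that $B_k>B_1$ for some $k<\kappa(\mu)$, where $0\le\mu<1$. Let $T_n$ be an estimator in $\mathcal E_\mu$ such that, under $P_0$,*
$$\sqrt n(T_n-\theta_0)=n^{-1/2}\sum_{i=1}^nu(W^i)\psi_1(\epsilon^i)+o_p(1).$$
*Then, for all sufficiently large $M$ and every $A<\infty$,*
$$\sup_{\mathcal P_M}P_{f,g}\{\sqrt n\,|T_n-\theta(f)|>A\}\to1 .$$

## 3. Efficient honest inference

Our estimator is least squares plus a correction, which is applied only if a specification test accepts. Set aside two pilot samples, each of size $\lfloor n/\log n\rfloor$. Write $\mathbb P_n$ for the average over the remaining observations, the main sample. The symbols $\tilde O$ and $\tilde O_p$ denote bounds that hold up to a power of $\log n$.

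### 3.1. Least squares under misspecification

Let $\mathcal H_n$ consist of the additive functions whose components are continuous and linear on each of $\lceil n^{1/3}\rceil$ equal intervals. Let $\hat f$ be the least squares fit over $\mathcal H_n+\operatorname{span}(X)$ in the main sample. Let $\tilde X^i$ be the residuals from regressing $X$ on $\mathcal H_n$. The least squares estimator of $\theta$ is
$$\hat\theta=\mathbb P_n\hat uY,\qquad \hat u^i=\mathbf a^\top(\mathbb P_n\tilde X\tilde X^\top)^{-1}\tilde X^i.$$
The weights $\hat u^i$ depend only on the design, and $\mathbb P_n\hat u=0$.

Apply the same fitting method to the first pilot sample, with its own size in place of $n$. Project the result, in Lebesgue $L_2$, onto the compact convex set $\{\|\cdot\|_{C^s}\le\log n\}$, and call the projection $\check f$. Put
$$r=f-\check f,\qquad y=Y-\check f(W)=\epsilon+r(W).$$
For large $n$ we have $\|r\|_{C^s}\le2\log n$ throughout $\mathcal P_M$.

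### 3.2. Testing the working model

Fix a positive integer $k$ with $k+1>\kappa(\mu)$. The test is designed to certify that $E|r(W)|^{k+1}=o(n^{-1/2})$. It combines quadratic statistics of the kind used in minimax testing [9] with a comparison between the residuals and the calibration sample.

Let $\mathcal S_j$ be the space of piecewise polynomials of degree at most $\lfloor s\rfloor$ on the $K_j=2^{jD}$ dyadic cubes of side $2^{-j}$. Let $H_j$ be the kernel of the Lebesgue projection onto $\mathcal S_j$. Let $Q_j$ be the average of
$$y^iy^{i'}H_j(W^i,W^{i'})$$
over distinct pairs in the second pilot sample. Choose $j^*$ with $K_{j^*}\asymp n^\tau$, where $\tau$ is given by (5).

Let $\hat\varphi_\epsilon$ and $\hat\varphi_y$ be the empirical characteristic functions of the calibration sample and of the $y^i$ in the second pilot sample. Both are evaluated at $1/(2\log n)$. For a small constant $c>0$, the test accepts if
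$$Q_j\le t_j:=n^{c-1}K_j^{1/2}+n^{-3/5}\quad(0\le j\le j^*),\qquad |\hat\varphi_\epsilon|-|\hat\varphi_y|\le n^{-\mu/2}\log n. \tag{6}$$
The last condition is omitted when $\mu=0$. In $\mathcal E_*$ we take $\mu=1$ and use the true characteristic function in place of $\hat\varphi_\epsilon$.

### 3.3. Unknown error density

Enumerate the positive rationals so that the $l$th is at most $l$. Let $\boldsymbol\phi$ be the vector of sines and cosines with the first $\lfloor\log n\rfloor$ of these frequencies. Among functions $\chi=\mathbf c^\top\boldsymbol\phi$, let $\hat\chi$ minimize
$$\mathbb P_n\{y+\chi(y)\}^2+|\mathbf c|^2/\log n\quad\text{subject to}\quad\mathbb P_n\chi^{(j)}(y)=0,\quad0\le j\le k. \tag{7}$$
If the test rejects, set $\hat\chi=0$ instead. Define
$$\tilde\theta=\hat\theta+\mathbb P_n\hat u\hat\chi(y),\qquad \hat V=\mathbb P_n\hat u^2\{Y-\hat f(W)+\hat\chi(y)\}^2,\qquad U_n=\tilde\theta+z_\alpha(\hat V/n)^{1/2}. \tag{8}$$

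**Theorem 4.** *Assume A1–A4, let $0\le\mu<1$ and $k+1>\kappa(\mu)$, and take $c$ small enough. Uniformly over each $\mathcal P_M$,*
$$\hat V=O_p(1),\qquad \sqrt n\{\tilde\theta-\theta(f)\}/\hat V^{1/2}\Rightarrow N(0,1).$$
*Under $P_0$, we have $\tilde\theta-\theta_0=\mathbb P_nu\psi_k(\epsilon)+o_p(n^{-1/2})$ and $\hat V\to B_kEu^2$ in probability.*

This proves the attainment claim in Theorem 1. With $k=1$ and $\mu=0$, it also proves the attainment claim in Theorem 2 for $s>D/4$.

### 3.4. Known error density

An upper limit remains valid if its bias is non-negative. The second-order bias therefore has to be removed only where it has the wrong sign.

Let $\chi_{kn}$ solve the population version of (7), with $\epsilon$ in place of $y$ and $E_g$ in place of $\mathbb P_n$. In $\mathcal E_*$ these functions are known. Run the test with $k=2$ and $\mu=1$. If it accepts, use in (8)
$$\hat\chi(y^i)=\begin{cases}\chi_{1n}(y^i),&\text{if }\hat u^iE_0\chi_{1n}''(\epsilon)\ge0,\\ \chi_{2n}(y^i),&\text{otherwise.}\end{cases}$$
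If it rejects, use $\hat\chi=0$.

**Theorem 5.** *Assume A1–A4, and take $c$ small enough. For every $s>0$, this limit $U_n$ is honest in $\mathcal E_*$ and attains $V^*$.*

## 4. Numerical values of the bounds

The following three error laws satisfy A4.

| Error law | $B_1$ | $B_2$ | $B_3$ | $\lim_kB_k=\operatorname{var}(\epsilon)$ |
|---|---|---|---|---|
| $t(3)$ | $3/2$ | $3/2$ | $114/67$ | $3$ |
| Logistic | $3$ | $3$ | $115/36$ | $\pi^2/3$ |
| Centered $\log G$, $G\sim\mathrm{Exp}(1)$ | $1$ | $5/4$ | $49/36$ | $\pi^2/6$ |

In all three cases, the advantage of honest adaptive inference over least squares in $\mathcal E_0$ vanishes as $D/s\to\infty$. For $t(3)$ errors, which were used in the simulations of [20], the variance ratio between unknown and known $g$ tends to two. For $s=1$ and $D=10$ this ratio is $76/67$, and the threshold for the size of the calibration sample is $n^{3/4}$.

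For the logistic law with distribution function $F$, the score $\ell_j$ is a polynomial of degree $j$ in $F(\epsilon)$. The Legendre expansion of $F^{-1}$ gives
$$B_k=4\sum_{j\le k,\ j\text{ odd}}\{j^{-2}-(j+1)^{-2}\}.$$
For the third law, $\ell_j$ is a polynomial of degree $j$ in $G$. The $j$th Laguerre coefficient of $\log G$ is $-1/j$, so $B_k=\sum_{j\le k}j^{-2}$. Here $\gamma=1$ and $V^*=Eu^2+\frac14E[u^21\{u<0\}]$.

For $t(3)$, the ratio $\ell_3/\ell_1$ is proportional to $5x-8x^2$, where $x=(1+\epsilon^2/3)^{-1}$. Under the density proportional to $\ell_1^2g_0$, the variable $x$ is $\mathrm{Beta}(5/2,3/2)$, and $5x-8x^2$ has first two moments $-3/8$ and $19/16$. The squared correlation of $\ell_1$ and $\ell_3$ is therefore $9/76$, which gives $B_3=76B_1/67$.

For the limit in the $t(3)$ case, let $\chi\in L_2(g_0)$ be orthogonal to $1$ and to all $\ell_j$. The analytic function $\chi*g_0$ then vanishes. Every mollification of $\chi$ by a compactly supported kernel is $O(1+e^2)$. Beurling's form of Wiener's theorem [12] says that such a function is zero if it is annihilated by convolution with a density having a finite second moment and a nowhere vanishing Fourier transform. This applies to $g_0$, so $\chi=0$ and $B_k\to3$.

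## Appendix

### A.1. Lower bounds

**Lemma 1.** *Assume A1–A4. Let $b_1,\dots,b_k$ be bounded measurable functions, and put $S=\sum_{j\le k}b_j(W)\ell_j(Y-f_0(W))$. Suppose that one of the following holds:*

*(a) the experiment is $\mathcal E_\mu$ and $2\le k<\kappa(\mu)$;*

*(b) $k=2$, $b_2\ge0$ and $s<D/4$;*

*(c) $k=1$.*

*Then there are random functions $r_n$ and non-random densities $g_n$, with $g_n=g_0$ in cases (b) and (c), that have the following properties.*

*(i) The density $g_n$ has mean zero and is symmetric if $g_0$ is. Moreover, $\|g_n/g_0-1\|_\infty\to0$ and $I_{g_n}\to I_{g_0}$.*

*(ii) In probability, $\|r_n\|_{C^s}\to0$ and $\sqrt n\,\theta(r_n)\to E[ub_1]$.*

*(iii) Let $\bar P_n$ be the law of all the data under $(f_0+r_n,g_n)$, averaged over $r_n$. Under $P_0$,*
$$\log\frac{d\bar P_n}{dP_0}=n^{-1/2}\sum_{i=1}^nS^i-\tfrac12E_0S^2+o_p(1).$$

**Proof.** In case (c), take $r_n=b_{1n}/\sqrt n$. Here the $b_{1n}$ are smooth and uniformly bounded, converge to $b_1$ in $L_2$, and satisfy $\|b_{1n}\|_{C^s}\le\log n$. Then (iii) is the usual local asymptotic normality of a location model with finite Fisher information. We turn to (a) and (b).

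*Step 1: the random function.* Extend the $b_j$ by zero outside the cube. Fix a non-zero smooth $L:\mathbb R^D\to[0,1]$ supported in $[-1/2,1/2]^D$, and put $L_j=\int L^j$. Take a Poisson process of points $(\xi,t)\in\mathbb R^D\times[-1,1]$ with intensity $\lambda N^D\rho(\xi,t)$, and set
$$r_n(w)=\delta\sum_{(\xi,t)}t\,L(N(w-\xi)).$$
By Campbell's formula, the $j$th cumulant of $r_n(w)$, divided by $j!$, is
$$\Gamma_j(w)=\frac{\lambda\delta^j}{j!}\iint t^jL(x)^j\rho(w-x/N,t)\,dt\,dx.$$
Write $\omega=\lambda\delta^2$. In both cases $\delta$ will be a negative power of $n$, and we fix $J\ge k$ with $\delta^{J+1}\le n^{-3}$.

In case (a) we have $\tau>1$ by (5). For a small $c_0>0$, take
$$N^D=n^\tau,\qquad\delta=n^{-\tau s/D-c_0},\qquad\lambda=n^{\tau/2-1+2\tau s/D}\le1.$$
Then $\omega=n^{\tau/2-1-2c_0}$. Since $\tau\le2-\mu$ and $k<\kappa(\mu)$, for small $c_0$ we have
$$n^\mu\omega^2\to0,\qquad \sqrt n\,\lambda\delta^k=n^{(\kappa(\mu)-k)\tau s/D-kc_0}\to\infty. \tag{9}$$
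Choose polynomials $p_j$ with $\int_{-1}^1t^ip_j(t)\,dt=1\{i=j\}$ for $1\le i\le J$, and let
$$\rho(\xi,t)=1+\sum_{j=1}^k\frac{j!\,b_j(\xi)p_j(t)}{L_j\sqrt n\,\lambda\delta^j}.$$
By (9), $\rho\to1$ uniformly. Let $\Gamma_j^0$ be the value of $\Gamma_j$ for $\rho\equiv1$. It does not depend on $w$, is $O(\lambda\delta^j)$, and vanishes for odd $j$.

In case (b), take $\lambda=1$, $\delta=n^{-1/4}$ and $N^D=n^{\tau'}$ with $1<\tau'<D/(4s)$. Put $\Gamma_j^0=0$ and
$$\rho(\xi,t)=\frac{3b_2(\xi)}{L_2}+n^{-1/8}+\frac{3n^{-1/4}b_1(\xi)\,t}{2L_1}.$$

In both cases $\rho$ is bounded and, for large $n$, non-negative. For some $c_1\in(0,1)$,
$$\delta N^s\le n^{-c_1},\qquad n/N^D\le n^{-c_1},\qquad n^2\omega^2/N^D\le n^{-c_1}. \tag{10}$$
Put $b_j=0$ for $j>k$. For $j\le J$, the functions $b_{jn}=\sqrt n(\Gamma_j-\Gamma_j^0)$ are uniformly bounded. They converge to $b_j$ in $L_2(q)$, because up to a uniform $o(1)$ they are mollifications of $b_j$.

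Cover $[0,1]^D$ by $O(N^D)$ cubes of side $1/N$. The number of bumps meeting any one cube is Poisson with bounded mean. Outside an event of probability $O(n^{-C})$ for every $C$, all these numbers are at most $\log n$. Then $\|r_n\|_\infty\le\delta\log n$ and $\|r_n\|_{C^s}=O(\delta N^s\log n)=o(1)$.

The variable $\theta(r_n)$ has mean $n^{-1/2}E[ub_{1n}]$. Since $r_n$ has dependence range $1/N$, its variance is $O(\omega N^{-D})=o(1/n)$. This proves (ii).

*Step 2: the error density.* Fix $0<\iota<c_1/4$. For $j\le J$, clip $\ell_j$ at $\pm n^\iota$. Then subtract a linear combination of $1$ and $\tanh$ so that the result $\bar\ell_j$ satisfies
$$E_0\bar\ell_j=0,\qquad E_0\epsilon\bar\ell_j=E_0\epsilon\ell_j.$$
This is possible because $E_0\epsilon\tanh\epsilon>0$. By A4, the two coefficients and $\|\bar\ell_j-\ell_j\|_{L_2(g_0)}$ are $O(n^{-C})$ for every $C$. In particular, $|\bar\ell_j|\le2n^\iota$. Since $\ell_j'=\ell_1\ell_j-\ell_{j+1}$, the derivatives $\bar\ell_j'$ are bounded in $L_2(g_0)$. If $g_0$ is symmetric, then $\bar\ell_j$ has the parity of $j$.

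Define numbers $d_j$ and polynomials $A_j$ by the following identities modulo $z^{J+1}$:
$$\sum_{j=0}^Jd_jz^j=\exp\Big(-\sum_{j=1}^J\Gamma_j^0z^j\Big),\qquad\sum_{j=0}^JA_j(x)z^j=e^{xz}\sum_{j=0}^Jd_jz^j.$$
For $j\ge1$ we have $d_j=O(\lambda\delta^j)$, with $d_j=0$ for odd $j$. Also $|A_j(x)|\le C(|x|+\omega)$ for $j\geq1$ and $|x|\le1$. Set
$$g_n=g_0\Big(1+\sum_{j=2}^Jd_j\bar\ell_j\Big),\qquad\Lambda(x,e)=\sum_{j=1}^JA_j(x)\bar\ell_j(e).$$
The properties of $\bar\ell_j$ give (i), and $g_n=g_0$ in case (b). The $\chi^2$-divergence of $g_n$ from $g_0$ is $O(\omega^2)$. By (9), the two laws of the calibration sample are therefore at total variation distance $o(1)$, and we may ignore that sample.

All derivatives of $g_0$ are integrable. Expand the shifted function $g_0^{(j)}$ to order $J-j$ by Taylor's formula in $L_1$. Uniformly in $|x|\le\delta\log n$, this gives
$$\int\big|g_n(e-x)-g_0(e)\{1+\Lambda(x,e)\}\big|\,de=O\big((\delta\log n)^{J+1}+n^{-3}\big)=o(1/n).$$
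For these $x$, we have $\Lambda\to0$ uniformly, so $g_0\{1+\Lambda(x,\cdot)\}$ is a probability density.

Put $\bar r=r_n1\{|r_n|\le\delta\log n\}$ and $\Lambda_i=\Lambda(\bar r(W^i),Y^i-f_0(W^i))$. Write $E_r$ for expectation over the Poisson process. We have shown that $\bar P_n$ is within $o(1)$ in total variation of the law with $P_0$-density
$$E_r\prod_{i=1}^n(1+\Lambda_i). \tag{11}$$

*Step 3: removing the dependence.* Join $i$ and $i'$ if $\|W^i-W^{i'}\|_\infty\le1/N$. Different connected components use disjoint parts of the Poisson process, so (11) factorizes over the components.

The expected number of connected sets of size $l$ is $O\{n(n/N^D)^{l-1}\}$. By (10), with probability tending to one all component sizes are bounded by a fixed constant. The number of components with more than one element is $O_p(n^2/N^D)$.

Uniformly in the data, $|\Lambda_i|=o(1)$ and $E_r\Lambda_i^2\le Cn^{2\iota}\omega$. For a component $\mathcal C$ of bounded size, it follows that
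$$\Big|E_r\prod_{i\in\mathcal C}(1+\Lambda_i)-\prod_{i\in\mathcal C}(1+E_r\Lambda_i)\Big|\le Cn^{2\iota}\omega.$$
Indeed, the terms of degree zero and one cancel, and the Cauchy–Schwarz inequality bounds the others. The difference is zero for singletons.

The second product is at least $1/2$. Given the design, the squared Hellinger distance on $\mathcal C$ is thus $O(n^{4\iota}\omega^2)$. The sum over components is $O_p(n^{4\iota-c_1})=o_p(1)$. Hence
$$E_0\Big|\frac{d\bar P_n}{dP_0}-\prod_{i=1}^n(1+E_r\Lambda_i)\Big|\to0. \tag{12}$$

*Step 4: the marginal scores.* The relation between moments and cumulants gives, modulo $z^{J+1}$,
$$\sum_jE_rA_j(r_n(w))\,z^j=\exp\Big(n^{-1/2}\sum_jb_{jn}(w)z^j\Big).$$
Truncation changes each moment by $O(n^{-C})$. So for $j\ge1$,
$$E_rA_j(\bar r(w))=n^{-1/2}b_{jn}(w)+O(1/n).$$
Thus $E_r\Lambda_i=n^{-1/2}S_n^i$, where under $P_0$ the $S_n^i$ are i.i.d. and centered, $|S_n^i|\le Cn^\iota$, and $S_n\to S$ in $L_2$. A second-order expansion of the logarithm shows that the product in (12) has the expansion in (iii). This product is bounded away from zero in probability, so (12) proves (iii). ∎

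**Proof of the lower bounds in Theorems 1 and 2.** For Theorem 1, put $S^*=u\psi_k(\epsilon)$ and $V=B_kEu^2$. For the bound $B_1Eu^2$ in Theorem 2, use the same choice with $k=1$. For the bound $V=V^*$, put
$$S^*=u\psi_1(\epsilon)1\{\gamma u\ge0\}+u\psi_2(\epsilon)1\{\gamma u<0\}. \tag{13}$$
The coefficient of $\ell_2$ in $\psi_2$ is a positive multiple of $-\gamma$. Hence the coefficient $b_2$ in (13) is non-negative.

In every case $E_0S^{*2}=E[ub_1]=V$, where $b_1$ is the coefficient of $\ell_1$ in $S^*$. Given $t>0$, apply Lemma 1 to $S=hS^*$ with $h>t/V$. For a fixed large $M$, with probability tending to one,
$$(f_0+r_n,g_n)\in\mathcal P_M\qquad\text{and}\qquad\theta(f_0+r_n)>\theta_0+t/\sqrt n.$$
Honesty therefore gives $\bar P_n(U_n<\theta_0+t/\sqrt n)\le\alpha+o(1)$. By (iii) and the Neyman–Pearson lemma, the same event has $P_0$-probability at most $\Phi(h\sqrt V-z_\alpha)+o(1)$. Letting $h\downarrow t/V$ proves (3). ∎

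**Proof of Theorem 3.** Apply Lemma 1 to $S=hu\psi_k(\epsilon)$. Since $E_0\psi_1\psi_k=B_1$, Le Cam's third lemma gives
$$\sqrt n(T_n-\theta_0)\Rightarrow N(hB_1Eu^2,\ B_1Eu^2)\quad\text{under }\bar P_n.$$
On the other hand, $\sqrt n\{\theta(f_0+r_n)-\theta_0\}\to hB_kEu^2$ in probability. The lower limit of the supremum in the theorem is thus at least
$$P\big\{|N(h(B_1-B_k)Eu^2,\ B_1Eu^2)|>A\big\}.$$
The radius $M$ need not depend on $h$, so we may let $h\to\infty$. ∎

### A.2. The initial estimator and the test

We prove uniform statements by working along an arbitrary sequence in $\mathcal P_M$. The next lemma uses standard arguments for series estimators; compare [11].

**Lemma 2.** *Under A1–A2, uniformly over $\mathcal P_M$,*
$$\max_i|\hat u^i-u(W^i)|=o_p(1),\qquad\mathbb P_n(\hat f-\Pi f)^2=o_p(1),$$
$$\hat\theta-\theta(f)=\mathbb P_nu(\epsilon+f^\perp)+o_p(n^{-1/2}).$$
*If A3–A4 also hold, then $\|\hat f-f_0\|_2^2=O_p(n^{-2/3})$ under $P_0$.*

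**Proof.** Put $K=\lceil n^{1/3}\rceil$. Centered additive components are orthogonal under Lebesgue measure. By A1, $\mathcal H$ is therefore closed, and $\|h\|_\infty^2\le CK\|h\|_2^2$ on $\mathcal H_n$. By A2, the same inequality holds on $\mathcal F_n=\mathcal H_n+\operatorname{span}(X)$.

For an orthonormal basis of either space, the empirical Gram matrix differs from the identity by $O_p(K/\sqrt n)$ in Frobenius norm. Consequently, if a variable with bounded second moment is orthogonal to the space, its least squares fit has squared empirical and population norms $O_p(K/n)$. The supremum norm of the fit is $O_p(K/\sqrt n)$.

Let $X^\perp=X-\eta$, and let $\Delta$ be $\eta$ minus its projection onto $\mathcal H_n$. Comparison with the linear interpolant gives $\|\Delta\|_2=O(K^{-2})$ and $\|\Delta\|_\infty=O(K^{-3/2})$. Now $X^\perp+\Delta$ is orthogonal to $\mathcal H_n$, and $\tilde X$ equals this variable minus its fit. So $\max_i|\tilde X^i-X^{\perp i}|=o_p(1)$, which proves the claim about $\hat u$.

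Write $\Pi f=X^\top\beta+m$, and let $\bar m$ be the projection of $m$ onto $\mathcal H_n$. Hölder balls are compact in $L_2$, so $\|m-\bar m\|_2\to0$ uniformly. The variable $\xi=\epsilon+f^\perp+m-\bar m$ is orthogonal to $\mathcal H_n$. Therefore
$$\mathbb P_n\tilde X(Y-X^\top\beta)=\mathbb P_n\tilde X\xi=\mathbb P_nX^\perp\xi+O_p(K^{-2}+K/n).$$
The term $\mathbb P_nX^\perp(m-\bar m)$ is centered with variance $o(1/n)$. This gives the expansion of $\hat\theta$.

Finally, $\hat f$ is within squared distance $O_p(K/n)$ of the projection of $f$ onto $\mathcal F_n$. That projection is within $\|m-\bar m\|_2$ of $\Pi f$, and this distance is $O(1/K)$ at $f_0$. ∎

**Lemma 3.** *Assume A1–A4, let $0\le\mu\le1$ and $k+1>\kappa(\mu)$, and take $c$ in (6) small enough. The test accepts with $P_0$-probability tending to one. Moreover, there is a negative power $\zeta_n$ of $n$, with $\zeta_n^{k+1}=o(n^{-1/2})$ and $\zeta_n^k\ge n^{-1/2}$, such that*
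$$\sup_{\mathcal P_M}P_{f,g}\{\text{the test accepts and }\|r\|_{k+1}>\zeta_n\}\to0.$$

**Proof.** Condition on $\check f$. Let $\Pi_j$ be the $L_2(q)$-projection onto $\mathcal S_j$. The mean $e_j$ of $Q_j$ satisfies
$$e_j=\sup_{h\in\mathcal S_j}\frac{(\int hrq)^2}{\int h^2}\asymp\|\Pi_jr\|_2^2.$$
We have $E(y^2\mid W)=\tilde O(1)$ and $\iint H_j^2=O(K_j)$. Hoeffding's decomposition then gives
$$\operatorname{var}Q_j=\tilde O(e_j/n+K_j/n^2).$$
By Chebyshev's inequality and a union bound over the $O(\log n)$ levels, with probability tending to one,
$$|Q_j-e_j|\le(e_j+t_j)/4\quad\text{for all }j\le j^*. \tag{14}$$

Put $t=1/(2\log n)$, and let $W'$ be an independent copy of $W$. Since $t|r(W)-r(W')|\le2$,
$$1-|Ee^{itr(W)}|^2=E[1-\cos(t\{r(W)-r(W')\})]\asymp t^2\operatorname{var}r(W).$$
Also $Ee^{ity}=Ee^{it\epsilon}\,Ee^{itr(W)}$, and $Ee^{it\epsilon}\to1$ uniformly. Hence $|\hat\varphi_\epsilon|-|\hat\varphi_y|$ equals a non-negative quantity of exact order $t^2\operatorname{var}r(W)$, plus an error $O_p(n^{-\mu/2}\sqrt{\log n})$.

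Under $P_0$ we have $\|r\|_2^2=\tilde O_p(n^{-2/3})$. This follows from Lemma 2 and A1, because projection onto a convex set containing $f_0$ does not increase the Lebesgue $L_2$ distance to $f_0$. So all conditions in (6) hold with probability tending to one.

For a general pair in $\mathcal P_M$, outside an event of vanishing probability, acceptance implies
$$\|\Pi_jr\|_2^2=O(t_j)\quad(j\le j^*),\qquad\operatorname{var}r(W)=\tilde O(n^{-\mu/2}).$$
Write $r=\sum_{j=0}^{j^*+1}\Delta_j$, where $\Delta_0=\Pi_0r$, $\Delta_j=\Pi_jr-\Pi_{j-1}r$ for $1\le j\le j^*$, and $\Delta_{j^*+1}=r-\Pi_{j^*}r$.

By A1 and equivalence of norms for polynomials on a cube, the operators $\Pi_j$ are uniformly bounded in supremum norm. Taylor approximation therefore gives $\|\Delta_j\|_\infty=\tilde O(K_j^{-s/D})$.

We also have $\|\Delta_j\|_2^2=\tilde O(t_j)$, with $t_{j^*+1}$ defined by the formula in (6). For $j\le j^*$ this follows from $\|\Delta_j\|_2\le\|\Pi_jr\|_2$. For the last term it follows from the definition of $\tau$:
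$$\|\Delta_{j^*+1}\|_2^2=\tilde O\big(\min\{n^{-\mu/2},n^{-2\tau s/D}\}\big)=\tilde O(n^{\tau/2-1}).$$
Combining the two norms gives
$$\|\Delta_j\|_{k+1}^{k+1}=\tilde O\big(n^{-3/5}+n^{c-1}K_j^{1/2-(k-1)s/D}\big).$$
The second term is monotone in $j$. By (5), its orders at the two ends are
$$n^{c-1}\qquad\text{and}\qquad n^{c-1/2-(k+1-\kappa(\mu))\tau s/D}.$$
For small $c$, the triangle inequality thus gives $\|r\|_{k+1}^{k+1}\le n^{-1/2-c'}$ for some $c'>0$. Take $\zeta_n$ to be the larger of $n^{-(1/2+c')/(k+1)}$ and $n^{-1/(2k)}$. ∎

### A.3. Attainment of the bounds

**Proof of Theorem 4.** Condition on the pilot and calibration samples, which are independent of the main sample. Suppose first that the test accepts. By Lemma 3, it suffices to treat non-random $r$ with $\|r\|_{k+1}\le\zeta_n$.

*Step 1: an expansion.* Let the weights $v^i$ depend only on the design and satisfy $\max_i|v^i|=O_p(1)$. Let $\chi$ be an entry of $\boldsymbol\phi$ or one of its first $k$ derivatives. Then
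$$\mathbb P_nv\chi(y)=\mathbb P_nv\chi(\epsilon)+\sum_{j=1}^k\frac{\int\chi^{(j)}g}{j!}\,\mathbb P_nvr^j+\tilde O_p(\zeta_n^{k+1}),\qquad \mathbb P_nvr^j=O_p(\zeta_n^j). \tag{15}$$
To see this, condition on the design. Taylor's formula gives the mean of $\mathbb P_nv\{\chi(y)-\chi(\epsilon)\}$ up to the stated remainder. Its standard deviation is $\tilde O_p(\zeta_nn^{-1/2})$, and $n^{-1/2}\le\zeta_n^k$.

These conditional moment bounds can be summed over the $O(\log n)$ entries of $\boldsymbol\phi$. So (15) also holds for random linear combinations whose coefficient vector has norm $\tilde O_p(1)$. The coefficient vector $\hat{\mathbf c}$ of $\hat\chi$ is of this kind, since comparison with $\mathbf c=0$ gives $|\hat{\mathbf c}|^2\le(\log n)\mathbb P_ny^2$.

*Step 2: the constraints remove the bias.* Put $\nu_j=\int\hat\chi^{(j)}g$. For $j\le2k$ these are $\tilde O_p(1)$. Apply (15) to $\hat\chi^{(j)}$ with $v=1$, and use the constraints in (7). This gives
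$$0=\nu_j+\sum_{l=1}^k\nu_{j+l}\,O_p(\zeta_n^l)+\tilde O_p(n^{-1/2}),\qquad1\le j\le k.$$
Downward induction from $j=k$ yields $\nu_j=\tilde O_p(\zeta_n^{k+1-j})$. Now apply (15) to $\hat\chi$ with $v=\hat u$. Every term of the sum is $\tilde O_p(\zeta_n^{k+1})$, so
$$\mathbb P_n\hat u\hat\chi(y)=\mathbb P_n\hat u\hat\chi(\epsilon)+o_p(n^{-1/2}). \tag{16}$$

*Step 3: replacing $\hat\chi$ by $\chi_{kn}$.* Both (7) and its population version minimize a form $\mathbf c^\top G\mathbf c+2\mathbf c^\top\mathbf b$ subject to $A\mathbf c=0$. The solution is
$$-\{G^{-1}-G^{-1}A^\top(AG^{-1}A^\top)^{-1}AG^{-1}\}\mathbf b.$$
In the population problem, the norms of $G$, $G^{-1}$, $A$ and $\mathbf b$ are $\tilde O(1)$.

The matrix $AA^\top$ is also bounded below. Indeed, for $x\in\mathbb R^{k+1}$, the two entries of $x^\top A$ at frequency $t$ are the real and imaginary parts of
$$Ee^{it\epsilon}\sum_{j=0}^kx_j(it)^j.$$
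Fix $k+1$ distinct positive rationals so small that $|Ee^{it\epsilon}|\ge1/2$ throughout $\mathcal P_M$. Invertibility of the Vandermonde matrix gives $|x^\top A|\ge c_M|x|$ for large $n$, with $c_M>0$.

The sample versions of $G$, $A$ and $\mathbf b$ differ from the population versions by $\tilde O_p(\zeta_n+n^{-1/2})=\tilde O_p(\zeta_n)$. Hence the coefficient vectors of $\hat\chi$ and $\chi_{kn}$ differ by $\tilde O_p(\zeta_n)$.

Since $\mathbb P_n\hat u=0$, we have $|\mathbb P_n\hat u\boldsymbol\phi(\epsilon)|=\tilde O_p(n^{-1/2})$. We may therefore replace $\hat\chi$ by $\chi_{kn}$ on the right of (16). Next, $E_g\chi_{kn}=0$ and $E_g\chi_{kn}^2\le4E_g\epsilon^2$. Conditioning on the design and using Lemma 2, we may also replace $\hat u$ by $u$. Thus
$$\tilde\theta-\theta(f)=\mathbb P_n\Psi+o_p(n^{-1/2}),\qquad\Psi=u\{\epsilon+\chi_{kn}(\epsilon)+f^\perp\}. \tag{17}$$
If the test rejects, (17) holds with $\chi_{kn}$ replaced by zero. The next step covers both cases.

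*Step 4: studentization.* The variable $\Psi$ is centered and has bounded variance. The function $e+\chi_{kn}(e)$ has mean derivative one. Integration by parts and the Cauchy–Schwarz inequality give
$$E\Psi^2\ge Eu^2/I_g\ge Eu^2/M.$$

The variables $(\epsilon+f^\perp)^2$ are uniformly integrable, by the moment bound and the compactness of Hölder balls in $L_2$. Also $\|\chi_{kn}\|_\infty=\tilde O(1)$. Lindeberg's condition therefore holds. It gives asymptotic normality and $\mathbb P_n\Psi^2/E\Psi^2\to1$ in probability.

By Lemma 2 and Step 3, the variables squared in $\hat V$ differ from the $\Psi^i$ by $o_p(1)$ in empirical $L_2$ norm. So $\hat V/E\Psi^2\to1$ in probability, which proves the uniform statements.

*Step 5: the limit at $P_0$.* Here $f_0^\perp=0$, and the test accepts with probability tending to one. Write $\mathrm{id}$ for the identity function. By (4), the population constraints say that $\chi$ lies in
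$$\mathcal N=\{1,\ell_1,\dots,\ell_k\}^\perp\subset L_2(g_0).$$
For $\chi\in\mathcal N$,
$$\|\mathrm{id}+\chi\|^2=B_k+\|\mathrm{id}+\chi-\psi_k\|^2.$$
The span of sines and cosines with positive rational frequencies is dense in $L_2(g_0)$. Since $\mathcal N$ is closed and has finite codimension, its intersection with this span is dense in $\mathcal N$.

Now $\psi_k-\mathrm{id}\in\mathcal N$. Any fixed approximant from this intersection is feasible for large $n$, and its penalty tends to zero. Hence
$$\mathrm{id}+\chi_{kn}\to\psi_k\quad\text{in }L_2(g_0). \tag{18}$$
Together with (17) and Step 4, this completes the proof. ∎

**Proof of Theorem 5.** Lemma 3 applies with $k=2$, because $\kappa(1)\le2$. The case of rejection was treated above, so suppose that the test accepts and $\|r\|_3\le\zeta_n$.

Apply (15) to $\chi_{1n}$ and $\chi_{2n}$, with the weights $\hat u^i$ restricted to the two groups of observations. The constraints give $E_0\chi_{1n}'=E_0\chi_{2n}'=E_0\chi_{2n}''=0$. The only bias term that remains is
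$$R_n=\tfrac12\,\mathbb P_n\big[\{\hat u\,E_0\chi_{1n}''\}_+\,r^2\big]\ge0.$$

By (4) and (18), $E_0\chi_{1n}''\to B_1\gamma$. If $\gamma\ne0$, the two groups are eventually determined by the sign of $\gamma\hat u^i$. If $\gamma=0$, then $\psi_1=\psi_2$ and the grouping has no effect on the limit.

Both functions $\chi_{jn}$ are centered, and the positive and negative parts of $\hat u^i$ converge uniformly to those of $u(W^i)$. A conditional variance calculation, together with (18) and Lemma 2, now gives
$$\tilde\theta-\theta(f)=\mathbb P_n(S^*+uf^\perp)+R_n+o_p(n^{-1/2}),$$
where $S^*$ is defined in (13).

As in Step 4 above, the leading average is asymptotically normal, and $\hat V=V^*+E(uf^\perp)^2+o_p(1)$ estimates its asymptotic variance. Since $R_n\ge0$, the limit $U_n$ is honest. Under $P_0$ we have $f_0^\perp=0$ and $R_n=\tilde O_p(n^{-2/3})$. Therefore $\sqrt n(U_n-\theta_0)\Rightarrow N(z_\alpha\sqrt{V^*},V^*)$. ∎
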